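# On the Sharp Constant in the Approximate Admissibility of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask by how large a factor an estimator can beat least squares at every parameter at once. Chatterjee (2014) proved that, under any convex constraint and Gaussian noise, this factor is bounded by a universal constant. Chen, Guntuboyina and Zhang (2017) extended the theorem to convex penalties, placed the optimal constant between $2$ and about $1.65\times10^5$, and asked for its exact value. We prove that it is at most $5/2$. We prove that it equals $2$ for $1$-strongly convex penalties on arbitrary convex sets, and for penalties and constraints that split into scalar or rotation-invariant blocks. For the larger class of $L$-Lipschitz estimators we determine the constant for every $L$; at $L=1$ it is $9$. The proofs use a prior that the estimator reproduces, together with a transport inequality that compares the estimator with a posterior sample. The exact value over all convex penalties, which lies in $[2,5/2]$, remains open.

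## 1 Introduction

How much can be gained, uniformly over a model, by replacing empirical risk minimization with a more elaborate procedure? Consider regression with fixed design, Gaussian noise and a convex hypothesis class. Least squares need not be minimax in this setting, even up to a constant. By Stein's phenomenon it need not be admissible either. Chatterjee (2014) showed that it nevertheless has an optimality property on every convex class: each competitor has, at some parameter, a risk at least $C$ times that of least squares, where $C>0$ is universal.

The strength of this statement depends on $C$. Chen et al. (2017) defined the best constant $C^\star$ over convex constraints and penalties, proved $6.05\times10^{-6}\le C^\star\le1/2$, and posed the determination of $C^\star$ as an open problem. Kur et al. (2023) extended the theorem to Lipschitz estimators and reported a lower bound of order $10^{-3}$. These bounds leave room for a competitor that is hundreds of times better everywhere.

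**Statement of contributions.**

- We prove $2/5\le C^\star\le1/2$, in every dimension (Theorem 5.4).
- We prove that the constant is exactly $1/2$ for $1$-strongly convex penalties, and for problems made of scalar and rotation-invariant blocks (Theorem 5.5).
- We determine the constant for $L$-Lipschitz estimators. It is $(1-L)/2$ for $L\le1/2$ and $(1+2L)^{-2}$ for $L\ge1/2$ (Theorem 4.1).

Thus we solve the problem for these classes. For general convex penalties we fall short by a factor of $5/4$.

## 2 Background: approximate admissibility

We observe $Y=\theta+Z$, where $Z\sim N(0,I_n)$ and $\theta$ lies in a closed convex set $\Theta\subseteq\mathbb R^n$ with at least two points. An estimator $\delta$ has risk $\mathcal R(\delta,\theta)=\mathbb E\|\delta(Y)-\theta\|^2$.

**Admissibility constant.** For an estimator $T$, define
$$
\mathcal A(T,\Theta)=\sup\{C\ge0:\ \text{for every }\delta\text{ there is }\theta\in\Theta\text{ with }\mathcal R(\delta,\theta)\ge C\,\mathcal R(T,\theta)\}.
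$$
When $\mathcal R(T,\cdot)>0$, this is the weighted minimax risk $\inf_\delta\sup_\theta\mathcal R(\delta,\theta)/\mathcal R(T,\theta)$.

**Convex least squares.** Let $f:\Theta\to\mathbb R$ be convex, lower semicontinuous and bounded below, and let
$$
T(y)=\arg\min_{x\in\Theta}\ \tfrac12\|y-x\|^2+f(x).\tag{1}
$$
The constant $C^\star$ is the infimum of $\mathcal A(T,\Theta)$ over $n$, $\Theta$ and $f$.

Chen et al. (2017) do not state a lower bound on $f$, but some such condition is needed. On $\mathbb R^n$, the penalty $\langle a,x\rangle$ gives $T(Y)=Y-a$. Its risk is $n+\|a\|^2$, against $n$ for the estimator $Y$.

We call $f$ *$\mu$-strongly convex*, for $\mu\ge0$, if $f_\mu=f-\frac\mu2\|\cdot\|^2$ is convex. Then $T$ is monotone and $(1+\mu)^{-1}$-Lipschitz. With $S(y)=y-(1+\mu)T(y)$, first-order optimality reads
$$
f_\mu(x)\ge f_\mu(T(y))+\langle S(y),x-T(y)\rangle\qquad\text{for all }x\in\Theta.\tag{2}
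$$

**Bayes risk.** Let $\theta\sim\pi$ have finite moments of all orders, and let $Y_s=\sqrt s\,\theta+Z$. Write $m_s(Y_s)$ and $\Sigma_s(Y_s)$ for the posterior mean and covariance. Define
$$
V=\mathbb E\|\theta-\mathbb E\theta\|^2,\qquad M(s)=\mathbb E\operatorname{tr}\Sigma_s,\qquad Q(s)=V-M(s),\qquad I(s)=I(\theta;Y_s).
$$
We abbreviate $M=M(1)$ and $Q=Q(1)$. Thus $M$ is the Bayes risk, and $Q(s)$ is the total variance of $m_s(Y_s)$. We use the standard identities (Guo et al., 2005; Payaró and Palomar, 2009)
$$
\nabla m_s=\sqrt s\,\Sigma_s,\qquad I'(s)=\tfrac12M(s),\qquad M'(s)=-\mathbb E\|\Sigma_s\|_F^2.\tag{3}
$$

Let $\bar{\mathcal R}=\int\mathcal R(T,\theta)\,\pi(d\theta)$. If some prior on $\Theta$ satisfies $\bar{\mathcal R}\le KM$, then averaging gives $\mathcal A(T,\Theta)\ge1/K$.

## 3 Self-reproducing priors

### 3.1 Definition

Let $T:\mathbb R^n\to\Theta$ be $L$-Lipschitz. Fix a center $b\in\Theta$ and a damping factor $c\in(0,1]$ with $cL<1$. Put
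$$
U(y)=(1-c)b+c\,T(y).
$$

**Definition 3.1 (Self-reproducing prior).** A prior $\pi$ on $\Theta$ with finite second moment is *self-reproducing* if $\theta\sim\pi$ implies $U(\theta+Z)\sim\pi$.

Under such a prior, $T(Y)$ has total variance $V/c^2$. Hence
$$
\bar{\mathcal R}=(1+c^{-2})V-2P+B^2,\tag{4}
$$
where $P=\mathbb E\langle\theta-\mathbb E\theta,T(Y)\rangle$ and $B=\|\mathbb ET(Y)-\mathbb E\theta\|$.

We say that $\pi$ has *Poincaré constant* $v$ if $\operatorname{Var}_\pi g\le v\,\mathbb E_\pi\|\nabla g\|^2$ for all smooth $g$. This implies that all moments are finite and that $V\le nv$.

**Lemma 3.2 (Existence and centering).** The self-reproducing prior exists, is unique, and has Poincaré constant $v=c^2L^2/(1-c^2L^2)$. Moreover:

1. If $c=1$, then $B=0$. If $\Theta$ is compact, some center gives $B=0$.
2. If $T$ has the form (1) and $c<1$, the center can be chosen to make $B$ arbitrarily small.
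3. If $T$ has the form (1), then $\inf_{\theta\in\Theta}\mathcal R(T,\theta)>0$.

Proofs not given in the main text appear in Appendix A. By part 3, to prove $\mathcal A\ge1/K$ for an estimator (1) it suffices to find priors with $\bar{\mathcal R}\le KM+o(1)$.

### 3.2 Implications for the Bayes risk

**Lemma 3.3 (Growth of the explained variance).** If $\pi$ has Poincaré constant $v$, then
$$
M\ge\frac V{1+v},\qquad Q(3/2)\ge\Big(1+\frac1{2+3v}\Big)Q.
$$

*Proof.* By tensorization, $Y_s$ has Poincaré constant $1+sv$. Apply this to each coordinate of $m_s$ and use (3):
$$
Q(s)\le s(1+sv)\,\mathbb E\|\Sigma_s\|_F^2=s(1+sv)\,Q'(s).
$$
So $Q(s)(1+sv)/s$ is nondecreasing. Comparing $s=1$ with $s=3/2$ gives the second claim. Letting $s\to\infty$ and using $Q(s)\le V$ gives $(1+v)Q\le vV$, which is the first. ∎

## 4 Lower bounds on the admissibility constant: Lipschitz estimators

**Theorem 4.1 (Sharp constant for Lipschitz estimators).** Let $L>0$. The infimum of $\mathcal A(T,\Theta)$ over all $n$, all compact convex $\Theta\subset\mathbb R^n$ and all $L$-Lipschitz $T:\mathbb R^n\to\Theta$ equals
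$$
\frac{1-L}2\quad\text{if }L\le\tfrac12,\qquad\qquad\frac1{(1+2L)^2}\quad\text{if }L\ge\tfrac12.
$$

*Proof.* Take a self-reproducing prior with $B=0$. Since $\theta$ and $Z$ are independent,
$$
P=\mathbb E\langle\theta-\mathbb E\theta,\ T(\theta+Z)-T(\mathbb E\theta+Z)\rangle\ge-LV.
$$
By (4) and Lemmas 3.2 and 3.3,
$$
M\ge(1-c^2L^2)V\ge\frac{1-c^2L^2}{c^{-2}+1+2L}\,\bar{\mathcal R}.
$$
Take $c=1$ if $L\le1/2$, and $c^{-2}=L(1+2L)$ otherwise. This gives the lower bounds. Matching examples are in Appendix B. ∎

## 5 A transport inequality for convex least squares

For convex least squares we need a better bound on $P$. The next result shows that if two copies of the prior can be strongly correlated using little mutual information, then $T(Y)$ is also strongly correlated with $\theta$.

**Proposition 5.1 (Transport inequality).** Let $T$ have the form (1) with $f$ $\mu$-strongly convex, and let $\pi$ be self-reproducing. Let $\alpha,\beta>0$ satisfy $\alpha^{-1}+\beta^{-1}=(1+\mu)^{-1}$. Let $(\theta,\theta')$ be any coupling of $\pi$ with itself, and put $q=\mathbb E\langle\theta-\mathbb E\theta,\theta'-\mathbb E\theta\rangle$. Then
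$$
\frac{2\alpha}c\,q-2\beta P-\frac{(\alpha-\beta)^2}{c^2}V\ \le\ V-2I(1)+2I(\theta;\theta').
$$

The proof writes $\theta'$ as the output of $U$ on a second data set. It then transports that data set to $\theta+Z$ and applies (2) at both ends.

We take $\theta'$ to be a posterior sample given $Y_s$, drawn conditionally independently of $\theta$. Then $q=Q(s)$. By the chain rule, $I(\theta;\theta')=I(s)-H(s)$, where $H(s)=I(\theta;Y_s\mid\theta')$.

**Lemma 5.2 (Information lost by posterior sampling).** For every $s>0$,
$$
2H(s)\ge\max\Big\{sM(s)+\tfrac{s^2}2M'(s),\quad\tfrac s2M(s),\quad sM(s)-sQ(s)\Big\}.
$$

Define
$$
\Lambda=\frac{2\alpha}c,\qquad\Phi(s)=\Lambda M(s)+\int_1^sM(r)\,dr-2H(s).
$$
Substituting Proposition 5.1 into (4), and using $q=V-M(s)$ and (3), gives
$$
\bar{\mathcal R}\le B^2+\varepsilon V+\frac1\beta\inf_{s\ge1}\Phi(s),\qquad
\varepsilon=1+\frac1{c^2}+\frac1\beta\Big(1+\frac{(\alpha-\beta)^2}{c^2}-\Lambda\Big).\tag{5}
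$$

It remains to choose $s$. If $M(s)$ decreases slowly, the first bound in Lemma 5.2 is strong. If it decreases quickly, a larger $s$ makes $\Lambda M(s)$ small.

**Lemma 5.3 (Choice of signal-to-noise ratio).** Let $M_0=M(3/2)$ and $Q_0=Q(3/2)$. Then
$$
\inf_{s\ge1}\Phi(s)\le\tfrac12M+\big(\Lambda-\tfrac32\big)M_0+
\begin{cases}\frac9{44}M_0&\text{if }\Lambda=5,\\[3pt]\frac{63}{82}Q_0&\text{if }\Lambda=8.\end{cases}
$$

**Theorem 5.4 (All convex problems).** Every estimator of the form (1) satisfies $\mathcal A(T,\Theta)>2/5$. Consequently $2/5\le C^\star\le1/2$.

*Proof.* Take $\mu=0$, $L=1$, $c=14/15$, $\alpha=7/3$ and $\beta=7/4$. Then
$$
\Lambda=5,\qquad\varepsilon=\tfrac{67}{784},\qquad v=\tfrac{196}{29}.
$$
Lemma 3.3 gives $M_0\le M-\frac{29}{646}Q$. By (5), Lemma 5.3 and $V=M+Q$,
$$
\begin{aligned}
\bar{\mathcal R}-B^2&\le\frac{67}{784}(M+Q)+\frac47\Big[\frac M2+\frac{163}{44}\Big(M-\frac{29}{646}Q\Big)\Big]\\
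&=\Big(\frac{67}{784}+\frac{185}{77}\Big)M+\Big(\frac{67}{784}-\frac{163\cdot29}{77\cdot646}\Big)Q.
\end{aligned}
$$
The coefficient of $M$ is less than $2.489$. The coefficient of $Q$ is less than $0.086-0.095<0$. Letting $B\to0$ gives $\mathcal A\ge1/2.489>2/5$. The upper bound on $C^\star$ is due to Chen et al. (2017); see also Appendix B. ∎

Call a problem *block-radial* if $\Theta=\prod_j\Theta_j$ and $f=\sum_jf_j$ over disjoint blocks of coordinates, and each pair $(\Theta_j,f_j)$ is either one-dimensional or invariant under all orthogonal maps of its block.

**Theorem 5.5 (Sharp constant for two classes).** We have $\mathcal A(T,\Theta)\ge1/2$ in each of the following cases:

- (a) $f$ is $1$-strongly convex, and $\Theta$ is any closed convex set.
- (b) The problem is block-radial.

In each class the constant $1/2$ is optimal.

*Proof of (a).* Take $\mu=1$, $L=1/2$, $c=1$ and $\alpha=\beta=4$. Then $B=0$, $\Lambda=8$, $\varepsilon=1/4$ and $v=1/3$. Lemma 3.3 gives $Q_0\ge\frac43Q$. By (5), Lemma 5.3 and $M_0=V-Q_0$,
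$$
4\bar{\mathcal R}\le\tfrac12M+\tfrac{15}2V-\tfrac{235}{41}Q_0\le\tfrac12M+\tfrac{15}2(V-Q)=8M,
$$
where we used $\frac{235}{41}\cdot\frac43>\frac{15}2$. ∎

Part (b) is proved in Appendix A, and optimality in Appendix B.

## 6 Examples

### 6.1 Regression with fixed design

Let $\Theta$ be the closure of the set of prediction vectors of a convex function class. Theorem 5.4 says that no procedure reduces the in-sample risk of empirical risk minimization by a factor of $5/2$ at every regression function. This covers isotonic, convex and Lipschitz regression.

It also covers the prediction risk of the Lasso with any design matrix $X$. Take $\Theta$ to be the range of $X$ and $f(\theta)=\min\{\lambda\|w\|_1:Xw=\theta\}$. With orthonormal design, Theorem 5.5(b) limits the improvement to a factor of $2$ for the Lasso, the elastic net and the group Lasso.

### 6.2 Non-convex penalties and learned denoisers

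Suppose $\Theta$ is compact and $f+\frac\kappa2\|\cdot\|^2$ is convex and lower semicontinuous, with $0\le\kappa<1$. Then (1) is $(1-\kappa)^{-1}$-Lipschitz, so Theorem 4.1 gives $\mathcal A\ge(1-\kappa)^2/(3-\kappa)^2$. Likewise, any nonexpansive denoiser with values in $\Theta$ has $\mathcal A\ge1/9$, however it was trained.

### 6.3 The variance of least squares

Let $T:\mathbb R^n\to\Theta$ be $L$-Lipschitz. For fixed $\theta_0$, the law of $T(\theta_0+Z)$ is a prior on $\Theta$ with Poincaré constant $L^2$. By Lemma 3.3, the variance of $T$ is therefore at most $1+L^2$ times the minimax risk.

For constrained least squares, this gives the constant $2$ in the variance bound of Kur et al. (2023). The constant is sharp. On the ball of radius $\sqrt n$, the variance at $\theta_0=0$ is $(1-o(1))n$, while $Y/2$ has risk at most $n/2$ throughout the ball.

## 7 Related Work

**Approximate admissibility.** Chatterjee (2014) and Chen et al. (2017) build priors by passing Gaussian noise through a localized optimization problem, and bound the Bayes risk using concentration. Kur et al. (2023) use Brouwer's theorem to find a parameter at which the estimator has small bias. Our centering step adapts that idea. The stationarity in Definition 3.1 gives the exact identity (4), which avoids the losses from comparing risks at nearby parameters. Other optimality properties of constrained least squares are studied by Prasadan and Neykov (2024) and Al-Ghattas (2026).

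**Information and transport.** The existence argument in Lemma 3.2 is the usual one for iterated random contractions (Diaconis and Freedman, 1999). The recursion for Poincaré constants is familiar from Langevin algorithms (Vempala and Wibisono, 2019). Lemma 3.3 is a version of the Fisher information decay argument of Fathi et al. (2016). Pairing the truth with a posterior sample is standard in Bayes-optimal inference (Lelarge and Miolane, 2019). Proposition 5.1 combines Talagrand's (1996) inequality with the cyclic monotonicity of subgradients (Rockafellar, 1966). The first bound in Lemma 5.2 rests on the reverse log-Sobolev inequality of Artstein-Avidan et al. (2012).

## 8 Discussion and conclusions

We have shown that a uniform improvement over convex least squares is limited to a factor of $5/2$. The limit is exactly $2$ for two broad classes of penalties, and exactly $9$ for general nonexpansive estimators. Much larger gains at particular parameters remain possible.

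### 8.1 Future work

We conjecture that $C^\star=1/2$. For an undamped self-reproducing prior, (4) shows that $\bar{\mathcal R}\le2M$ is equivalent to $P\ge Q$. In words, least squares would be at least as accurate on average as a posterior sample. We have proved this when the penalty is $1$-strongly convex, and we do not know whether it holds for every positive modulus.

## Appendix A: Proofs

Write $h$ for differential entropy. We use two published inequalities.

- **Talagrand's inequality.** If $\gamma$ is Gaussian with identity covariance, then $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$ for every probability measure $\rho$.
- **Reverse log-Sobolev inequality** (Artstein-Avidan et al., 2012). Let $X$ have density $e^{-W}$ on $\mathbb R^n$, with $W$ convex and $C^2$. If $W(X)$ and $\log\det\nabla^2W(X)$ are integrable, then $\mathbb E\log\det\nabla^2W(X)\le2\,(h(Z)-h(X))$.

### Proof of Lemma 3.2

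Using the same noise for two inputs shows that $\pi\mapsto\operatorname{Law}U(\theta+Z)$ is a $cL$-contraction in $W_2$. It preserves the measures supported on $\Theta$, so it has a unique fixed point $\pi_b$ among them.

If a measure has Poincaré constant $v'$, its image has Poincaré constant $c^2L^2(1+v')$. Iterate from a point mass. Every iterate has Poincaré constant $v$. The inequality passes to the weak limit for bounded smooth functions with bounded gradient, and then to all smooth functions by truncation.

Let $F(b)=\mathbb E_{\pi_b}T(Y)\in\Theta$. The same coupling gives
$$
\|F(b)-F(b')\|\le\frac{L(1-c)}{1-cL}\|b-b'\|.
$$
Also $\mathbb E\theta=(1-c)b+cF(b)$, so
$$
\mathbb ET(Y)-\mathbb E\theta=(1-c)(F(b)-b).
$$

*Part 1.* The last expression vanishes if $c=1$. If $\Theta$ is compact, Brouwer's theorem gives $b$ with $F(b)=b$.

*Part 2.* Take $L=1$, so that $F$ is nonexpansive. Fix $x_0\in\Theta$ and $\eta\in(0,1)$. Let $b$ be the unique fixed point of the contraction $b\mapsto(1-\eta)F(b)+\eta x_0$. With $S(y)=y-T(y)$, we then have
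$$
\mathbb ES(Y)=(1-c)\eta\,(x_0-F(b)).
$$
Both $S$ and $T$ are nonexpansive, so the trace of the cross-covariance of $S(Y)$ and $T(Y)$ is at most $n(1+v)$. Taking expectations in (2), with $\mu=0$ and $x=x_0$, gives
$$
f(x_0)\ge\inf f+(1-c)\eta\,\|x_0-F(b)\|^2-n(1+v).
$$
Hence $B^2=(1-c)^2\eta^2\|x_0-F(b)\|^2=O(\eta)$.

*Part 3.* Fix distinct $x_1,x_2\in\Theta$. Put
$$
d_0=\tfrac12\|x_1-x_2\|,\qquad K=\max_jf(x_j)-\inf f,\qquad r=\min\{1,d_0/2\},\qquad k=7+2K/d_0.
$$
Given $\theta\in\Theta$, choose $j$ with $x_j-\theta=Du$, where $u$ is a unit vector and $D\ge d_0$. Suppose that $\|Z-ku\|\le1$ and $\|T(Y)-\theta\|\le r$. Then
$$
\langle Y-T(Y),x_j-T(Y)\rangle\ge k(D-r)-2(D+r)\ge D(k/2-3)>K,
$$
which contradicts (2). Therefore $\mathcal R(T,\theta)\ge r^2\,\mathbb P(\|Z-ku\|\le1)$. This bound is positive and does not depend on $\theta$. ∎

### Proof of Proposition 5.1

We may assume $I(\theta;\theta')<\infty$. After translating the problem, we may also assume $\mathbb E\theta=0$. Let $\gamma=N(0,I_n)$ and $\nu=\pi*\gamma$.

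*Step 1: a second data set.* The map $U$ sends $\nu$ to $\pi$. Given $(\theta,\theta')$, draw $Y'$ from $\nu$ conditioned on $U(Y')=\theta'$. Then $Y'\sim\nu$ and $I(\theta;Y')=I(\theta;\theta')$. Since $I(1)+\mathrm{KL}(\nu\|\gamma)=V/2$,
$$
\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y'\mid\theta)\,\|\,\gamma\big)=I(\theta;\theta')+\tfrac12V-I(1).
$$
For each $\theta$, couple $Y'$ optimally with $Z\sim\gamma$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). The conditional law of $Z$ is always $\gamma$, so $Z$ is independent of $\theta$. Thus $Y=\theta+Z$ follows the original model, and $Y\sim\nu$. Talagrand's inequality gives
$$
\mathbb E\|Y'-Z\|^2\le V-2I(1)+2I(\theta;\theta').\tag{6}
$$

*Step 2: convexity.* Put
$$
t=T(Y)-\mathbb ET(Y),\qquad t'=T(Y')-\mathbb ET(Y)=\theta'/c,\qquad D=S(Y')-S(Y).
$$
Then $Y'-Z=\theta+(1+\mu)(t'-t)+D$.

The variable $f_\mu(T(Y))$ is integrable, because $\inf f\le f(T(Y))\le f(x_0)+\frac12\|Y-x_0\|^2$ for any $x_0\in\Theta$. As $Y$ and $Y'$ have the same law, $\mathbb ED=0$ and $\mathbb E\langle T(Y'),S(Y')\rangle=\mathbb E\langle T(Y),S(Y)\rangle$. So (2) gives
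$$
\mathbb E\langle t',D\rangle=\mathbb E\langle T(Y)-T(Y'),S(Y)\rangle\ge\mathbb E\big[f_\mu(T(Y))-f_\mu(T(Y'))\big]=0.
$$
Exchanging $Y$ and $Y'$ gives $\mathbb E\langle t,D\rangle\le0$. Hence $g=\alpha t'-\beta t$ satisfies $\mathbb E\langle g,D\rangle\ge0$.

*Step 3: testing against $g$.* Let $\tau=\mathbb E\|t'-t\|^2$. Since $\mathbb E\|t\|^2=\mathbb E\|t'\|^2=V/c^2$,
$$
2\,\mathbb E\langle t'-t,g\rangle=(\alpha+\beta)\tau,\qquad\mathbb E\|g\|^2=(\alpha-\beta)^2V/c^2+\alpha\beta\tau.
$$
Also $\mathbb E\langle\theta,g\rangle=\alpha q/c-\beta P$. Therefore
$$
\begin{aligned}
\mathbb E\|Y'-Z\|^2&\ge2\,\mathbb E\langle Y'-Z,g\rangle-\mathbb E\|g\|^2\\
&\ge\frac{2\alpha}cq-2\beta P-\frac{(\alpha-\beta)^2}{c^2}V+\big[(1+\mu)(\alpha+\beta)-\alpha\beta\big]\tau.
\end{aligned}
$$
The bracket vanishes by the choice of $\alpha$ and $\beta$. Combining this with (6) proves the claim. ∎

### Proof of Lemma 5.2

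The pairs $(\theta',Y_s)$ and $(\theta,Y_s)$ have the same law. Thus
$$
H(s)=h(Z)-h(Y_s\mid\theta,\theta')=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Z\mid\theta,\theta')\,\|\,N(0,I_n)\big),
$$
and $0\le H(s)\le I(s)<\infty$.

Let $p_s$ be the density of $Y_s$ and $\varphi$ the standard Gaussian density. Given $(\theta,\theta')$, the density of $Y_s$ is proportional to
$$
\varphi(y-\sqrt s\,\theta)\,\varphi(y-\sqrt s\,\theta')/p_s(y).
$$
Since $-\nabla^2\log p_s=I_n-s\Sigma_s$, the negative logarithm of this density has Hessian $I_n+s\Sigma_s(y)$. The density is therefore log-concave. The integrability conditions hold almost surely, because $H(s)$ and $M(s)$ are finite. Apply the reverse log-Sobolev inequality conditionally and average. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and then (3), we get
$$
2H(s)\ge\mathbb E\log\det(I_n+s\Sigma_s)\ge sM(s)+\tfrac{s^2}2M'(s).
$$

For the other two bounds, recall that the divergence of a law from $N(0,I_n)$ is at least half the squared norm of its mean. So every square-integrable $w=w(\theta,\theta')$ satisfies
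$$
2H(s)\ge2\,\mathbb E\langle Z,w\rangle-\mathbb E\|w\|^2.
$$
Gaussian integration by parts gives $\mathbb E\langle Z,\theta'\rangle=\mathbb E\langle Z,m_s(Y_s)\rangle=\sqrt s\,M(s)$. Also $\mathbb E\langle Z,\theta\rangle=0$ and $\mathbb E\|\theta'-\theta\|^2=2M(s)$. The choices $w=\frac{\sqrt s}2(\theta'-\theta)$ and $w=\sqrt s\,(\theta'-\mathbb E\theta)$ give the second and third bounds. ∎

### Proof of Lemma 5.3

Let
$$
\Phi_0=\int_1^{3/2}M(r)\,dr+\big(\Lambda-\tfrac32\big)M_0,\qquad e=\inf_{s\ge1}\Phi(s)-\Phi_0.
$$
The integral is at most $M/2$, so it suffices to bound $e$. We may assume $e>0$.

On $[3/2,7/2]$, put $d(s)=M_0-M(s)\ge0$. Then
$$
(\Lambda-s)M(s)+\int_1^sM=\Phi_0-(\Lambda-s)d(s)-\int_{3/2}^sd.\tag{7}
$$
The first bound in Lemma 5.2, together with $\Phi(s)\ge\Phi_0+e$ and $\Lambda\ge5$, gives
$$
\frac{s^2}2d'(s)\ge e+(5-s)d(s)+\int_{3/2}^sd.
$$

The linear function $\ell(s)=\frac{8e}9(s-\frac32)$ satisfies the reverse inequality on this interval. Indeed, for $s\le7/2$,
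$$
\frac{s^2}2\ell'(s)=e+\frac{s+3/2}2\,\ell(s)\le e+\Big(5-s+\frac{s-3/2}2\Big)\ell(s)=e+(5-s)\ell(s)+\int_{3/2}^s\ell.
$$
Both functions vanish at $3/2$, and the coefficients are nonnegative. Subtracting and integrating shows that $k=(\ell-d)_+$ satisfies $k(s)\le K\int_{3/2}^sk$ for some constant $K$. By Grönwall's lemma, $d\ge\ell$. In particular,
$$
d(7/2)\ge\frac{16e}9,\qquad\int_{3/2}^{7/2}d\ge\frac{16e}9.
$$

If $\Lambda=5$, apply (7) and the second bound in Lemma 5.2 at $s=7/2$:
$$
\frac74M_0\ge e+\frac{13}4d(7/2)+\int_{3/2}^{7/2}d\ge\frac{77}9e.
$$
Hence $e\le\frac9{44}M_0$.

If $\Lambda=8$, use the third bound instead, with $Q(7/2)=Q_0+d(7/2)$:
$$
\frac72Q_0\ge e+d(7/2)+\int_{3/2}^{7/2}d\ge\frac{41}9e.
$$
Hence $e\le\frac{63}{82}Q_0$. ∎

### Proof of Theorem 5.5(b)

Fix $c<1$. Use the center from the proof of Lemma 3.2(2), with $x_0$ equal to zero on the invariant blocks. By uniqueness of the center and of the prior, $\pi$ is a product over blocks and is orthogonally invariant on the invariant blocks. So $U$ and $m=m_1$ act blockwise. Both maps are monotone; for $m$ this follows from (3).

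On a scalar block, $U(Y)$ and $m(Y)$ are nondecreasing functions of the same variable, and $U(Y)$ has the law of $\theta$. The rearrangement inequality gives $\mathbb E[U(Y)m(Y)]\ge\mathbb E[\theta\,m(Y)]$.

On an invariant block, both maps point in the direction of $Y$, and their norms are nondecreasing in $\|Y\|$. Rearrangement now gives
$$
\mathbb E\langle U(Y),m(Y)\rangle=\mathbb E\big[\|U(Y)\|\,\|m(Y)\|\big]\ge\mathbb E\big[\|\theta\|\,\|m(Y)\|\big]\ge\mathbb E\langle\theta,m(Y)\rangle.
$$

Sum over blocks and subtract $\|\mathbb E\theta\|^2$ to obtain $cP\ge Q$. By (4) and $V\le nc^2/(1-c^2)$,
$$
\bar{\mathcal R}\le\frac2cM+\Big(\frac1c-1\Big)^2V+B^2\le\frac2cM+n\,\frac{1-c}{1+c}+B^2.
$$
Let $B\to0$ and then $c\to1$. ∎

## Appendix B: Upper bounds

**Convex least squares.** Fix $\mu\ge0$, and take $\Theta=[-r,r]$ and $f(x)=\mu x^2/2$. As $r\to0$, the estimator equals each of $\pm r$ with probability $\frac12+O(r)$, uniformly in $\theta$. Thus $\mathcal R(T,\theta)=r^2+\theta^2+O(r^3)$. The estimator $\delta=0$ has risk $\theta^2\le r^2$, so $\mathcal A(T,\Theta)\le\frac12+O(r)$. This gives the upper bounds in Theorems 5.4 and 5.5.

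**Lipschitz estimators.** Fix $w>0$. Let $\Theta$ be the ball of radius $\sqrt{nw}$ about the origin, and let $T(y)$ be the projection of $-Ly$ onto $\Theta$. Write $\|\theta\|^2=nx$ with $x\in[0,w]$, and put
$$
a=\min\Big\{L,\sqrt{\tfrac w{1+x}}\Big\},\qquad r_0=\sqrt{n(1+x)}=\big(\mathbb E\|Y\|^2\big)^{1/2}.
$$
The function $r\mapsto\min\{Lr,\sqrt{nw}\}-ar$ is $L$-Lipschitz and vanishes at $r_0$. Hence
$$
\mathbb E\|T(Y)+aY\|^2\le L^2\,\mathbb E(\|Y\|-r_0)^2\le2L^2\operatorname{Var}\|Y\|\le2L^2.
$$
It follows that $\mathcal R(T,\theta)/n\to a^2+(1+a)^2x$ uniformly on $\Theta$ as $n\to\infty$. The limit is bounded away from zero.

The James–Stein estimator has risk at most $2+nx/(1+x)$ (Johnstone, 2019, Chapter 2). Therefore
$$
\limsup_{n\to\infty}\mathcal A(T,\Theta)\le\sup_{0\le x\le w}\psi(x),\qquad\psi(x)=\frac x{(1+x)\big(a^2+(1+a)^2x\big)}.
$$

If $L\le1/2$, take $w=L^2/(1-L^2)$. Then $a=L$ on $[0,w]$. With $a=L$, the function $\psi$ increases up to $x=L/(1+L)$, and $w\le L/(1+L)$. So the supremum is $\psi(w)=(1-L)/2$.

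If $L\ge1/2$, take $w=(1+2L)^2$. Where $a=L$, the Cauchy–Schwarz inequality gives $(1+x)\big(L^2+(1+L)^2x\big)\ge(1+2L)^2x$. Where $a<L$, we have $a^2+(1+a)^2x\ge a^2(1+x)=w$. In both cases $\psi(x)\le(1+2L)^{-2}$. This completes the proof of Theorem 4.1. ∎
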